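\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Med}{\operatorname{Med}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}
\title{\bf The Critical Sparsity for Estimation and Inference in Ultrahigh Dimensional Partially Linear Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many active covariates a partially linear single-index model can have before root-$n$ inference becomes impossible. Suppose that the link has smoothness $r>1$ and that the conditional mean of the covariates given the index has smoothness $\kappa\ge1$. We first construct an estimator that recovers the active set and has the oracle asymptotic representation when the sparsity $s$ is at most $n^{\gamma}$, for any $\gamma<1-1/(r+\kappa)$. For $r=\kappa=2$ the range is $\gamma<3/4$, whereas the representation of Cui, Guo and Zhang (2024) needs $s=o(n^{1/6})$ and recent general theory for partially linear models needs $s=o(n^{1/2})$. We then derive a $\chi^2$ test with oracle local power in the same range. We finally prove that the exponent is sharp. Above it, no estimator of the linear coefficient is uniformly root-$n$ consistent, even if the active set is known.
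\end{abstract}

\section{Introduction}

Inference on a few regression coefficients often requires adjustment for a very large number of other covariates. Sparsity makes this possible, but most theory allows far fewer active covariates than observations. It is then natural to ask whether the restriction comes from the method or from the problem.

We study this question for the partially linear single-index model (PLSIM)
\begin{equation}\label{model}
Y=\eta(\alpha_0^\top X)+\beta_0^\top Z+\epsilon,\qquad E(\epsilon\mid X,Z)=0,\quad E(\epsilon^2\mid X,Z)=\sigma^2 .
\end{equation}
Here $Z\in\R^q$ with $q$ fixed, $X\in\R^p$ with $\log p$ allowed to grow as a power of $n$, and the link $\eta$ is unknown. The unit vector $\alpha_0$ has a positive first entry and $s$ further nonzero entries.

In fixed dimension, efficient estimators were given by \citet{carroll} and \citet{liang}. \citet{cui} treated the ultrahigh dimensional case. Their Theorem 1 gives sparsity, consistency and an asymptotic representation for a penalized profile least squares estimator, and leads to a $\chi^2$ test for $\beta_0$. The representation needs a bandwidth with $sh\log n\to0$ and $nh^3/(s^3\log n)\to\infty$, which forces $s=o(n^{1/6})$. The nonzero index coefficients must be of larger order than $n^{-2/7}$.

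Larger dimensions have been reached in related problems. \citet{andresen} studied the critical dimension of profile estimators. For single-index models without a linear part, \citet{eftekhari} used elliptical symmetry of the design, and allowed nearly linear sparsity when its covariance is known. \citet{xu} obtained inference on contrasts under a Gaussian design with fewer than $n^{1/2}$ retained covariates. For partially linear models with a general nuisance class, \citet{guetal} and \citet{gu} found optimal structure-agnostic rates, which need no minimum signal condition. These rates contain the squared stochastic error of the nuisance class. In model \eqref{model} that term is at least of order $s/n$, so root-$n$ inference follows only for $s=o(n^{1/2})$. For parametric estimating equations, \citet{lin} reached dimension $n^{2/3}$ by the jackknife. Corrections of higher order appear in \citet{robins08}, \citet{kl}, \citet{bonhomme} and \citet{chang}. They cannot be applied to \eqref{model} directly, because each additional order in $\alpha$ uses another derivative of the unknown link.

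This paper makes three contributions. Let $r$ be the smoothness of $\eta$, and let $\kappa$ be that of $t\mapsto E\{(Z,X)\mid\alpha_0^\top X=t\}$. First, we obtain support recovery and the oracle representation of every linear contrast for
\begin{equation}\label{range}
s\le n^{\gamma},\qquad \gamma<1-\frac1{r+\kappa}.
\end{equation}
Thus the smoothness of the design adds to that of the link. For a twice differentiable link, the exponent is $2/3$ when the conditional means are Lipschitz and $3/4$ when they are twice differentiable. It is arbitrarily close to $1$ when they are linear. The design law is unknown, and for polynomial $p$ the signals need only exceed $n^{-1/2}$ by a logarithmic factor. Second, we obtain a test with the local power found by \citet{cui} throughout \eqref{range}. Third, we prove a matching lower bound. With a known active set, the minimax rate for $\beta_0$ is
\[
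n^{-1/2}+(s/n)^{(r+\kappa)/2},
\]
up to a factor $n^{o(1)}$ in the second term.

Several ingredients are borrowed. Evaluating a Taylor polynomial at independent estimators is the device of \citet{kl}. The product form of the sieve bias is from \citet{donald}. The pilot is a median-of-means minimax estimator in the sense of \citet{lecue}, and the selection step follows the analysis of greedy methods in \citet{shalev}. The lower bound places a common perturbation in two regression functions, as in \citet{robins09}, and periodic links were used as hard instances by \citet{song}. What we add is a Newton iteration whose expectation solves the sieve equations at a resolution just coarser than the error of the index, and a proof that oscillations just finer than this error cannot be detected.

Section 2 constructs the estimator and states its properties. Section 3 contains the test and the lower bound. Section 4 discusses what remains open. The proofs are in the Appendix.

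\section{Bias-corrected Newton estimators}

We observe $n$ independent copies of $(X,Z,Y)$. Write $\alpha=\alpha(a)=(\sqrt{1-\|a\|^2},a^\top)^\top$ with $a\in\R^{p-1}$, and let $J(a)=\partial\alpha/\partial a$. Put
\[
\theta=(\beta,a),\qquad \A=\{j:a_{0j}\ne0\},\qquad \Gamma=\alpha_0^\top X,\qquad f_0=\beta_0^\top Z+\eta(\Gamma),\qquad \ell=\log n .
\]
We use $\|\cdot\|$ for Euclidean and operator norms, and $\|W\|_k=(E|W|^k)^{1/k}$ for random variables. For $t\ge1$ and $k=\lceil t\rceil-1$, let $\HH(t,K)$ be the class of functions $g$ on $\R$ with
\[
|g(0)|\le K,\qquad \|g^{(j)}\|_\infty\le K\ \ (1\le j\le k),\qquad |g^{(k)}(x)-g^{(k)}(y)|\le K|x-y|^{t-k}.
\]
Fix $r>1$, $\kappa\ge1$, a large constant $K$, and an arbitrarily small $\varsigma\in(0,1/24)$. Let $\Theta=\{\theta:\|\beta\|\le K,\ \alpha_1\ge1/K\}$, and let $\bar s$ be an upper bound on $s=|\A|$.

The procedure has two stages. The \emph{selection stage} uses all covariates, with $(n_*,s_*)=(n/\log(np),\bar s)$, and returns a set $\hat\A$. The \emph{estimation stage} discards the coordinates of $a$ outside $\hat\A$, and uses $(n_*,s_*)=(n,|\hat\A|)$. In either stage set
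\begin{equation}\label{tuning}
\begin{gathered}
\delta=(s_*/n_*)^{1/2}+n_*^{-1/3},\qquad h=n^{\varsigma}\delta,\qquad N=\lfloor n_*/\ell^3\rfloor,\\
r_1=\min(r-1,1),\qquad m=\lceil\max\{r,\kappa,1/(\varsigma r_1)\}\rceil .
\end{gathered}
\end{equation}
A \emph{block} means $N$ observations that have not been used before. Each stage is built from the following three components.

\medskip\noindent\emph{Pilot.}
Take a minimal $n^{-1}$-net of $\{\theta\in\Theta:\|a\|_0\le s_*\}$, and a minimal $\delta$-net of $\HH(r,K)$ in the supremum norm on $[-\ell,\ell]$. Both nets are subsets of the sets they cover. Let $\F$ consist of the resulting functions $\beta^\top Z+g(\alpha^\top X)$. Split $\lfloor n/\ell\rfloor$ unused observations into $2\lceil4\log(n|\F|)\rceil+1$ equal groups, discarding any remainder. Let $\Med(f,f')$ be the median of the group averages of $(Y-f)^2-(Y-f')^2$. The pilot is
\[
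\tilde f=\tilde\beta^\top Z+\tilde\eta(\tilde\alpha^\top X)\in\arg\min_{f\in\F}\max_{f'\in\F}\Med(f,f').
\]

\medskip\noindent\emph{Estimating function.}
Let $I=[t_-,t_+]$, where $t_\pm$ are the empirical quantiles of $\tilde\alpha^\top X$ of orders $2/\ell$ and $1-2/\ell$ in one block. Choose a smooth $\chi:\R\to[0,1]$ with $\|\chi^{(j)}\|_\infty\le C_j\ell^j$ that equals one on $[t_-+2/\ell,t_+-2/\ell]$ and vanishes outside $[t_-+1/\ell,t_+-1/\ell]$. For a fixed $C^\infty$ density $\phi$ supported in $[-1,1]$, put
\[
\omega(t)=\chi(t)\int\tilde\eta'(t-n^{-\varsigma}x)\phi(x)\,dx .
\]
Let $\mathsf N$ be the cardinal B-spline of degree $m+2$. Let $B(t)$ be the vector of those functions $h^{-1/2}\mathsf N(t/h-i)$, $i\in\mathbb Z$, whose support lies in $I$. Let $Q$ be the usual local quasi-interpolant for these splines \citep[Chapter 5]{devore}, and define $\tilde\zeta$ by $\tilde\zeta^\top B=Q(\chi\tilde\eta)$. For $\xi=(\beta,a,\zeta)$ and $t=\alpha(a)^\top X$, define
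\begin{equation}\label{psi}
D(\xi)=\begin{pmatrix}\chi(t)Z\\ \omega(t)\tilde J^\top X\\ B(t)\end{pmatrix},\qquad
\psi(\xi)=D(\xi)\big\{\chi(t)(Y-\beta^\top Z)-\zeta^\top B(t)\big\},
\end{equation}
where $\tilde J=J(\tilde a)$. Let $\tilde\xi=(\tilde\beta,\tilde a,\tilde\zeta)$. With $\mathbb P$ denoting the average over a block, set
\begin{equation}\label{S}
S(u_1,\dots,u_m)=\mathbb P\sum_{j=0}^m\frac1{j!}\nabla^j\psi(\tilde\xi)[u_1,\dots,u_j].
\end{equation}

\medskip\noindent\emph{Iteration.}
Let $T\supseteq\operatorname{supp}(\tilde a)$ be a working set, and let $\T$ denote the coordinates $(\beta,a_T,\zeta)$. From one block compute $\hat H=\mathbb P\,D(\tilde\xi)_\T D(\tilde\xi)_\T^\top$. Let $\hat H^{-}$ be its inverse, padded with zeros outside $\T$. Starting from $U_0=0$, define
\begin{equation}\label{iter}
U_{k+1}=U_k^{(1)}+\hat H^{-}S\big(U_k^{(1)},\dots,U_k^{(m)}\big).
\end{equation}
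Here $U_k^{(1)},\dots,U_k^{(m)}$ are copies of $U_k$ computed from disjoint blocks with the same $\hat H$, and $S$ uses one more block. Each term of \eqref{S} is multilinear and the copies are independent. Hence the mean of $U_k$ follows a deterministic Newton recursion exactly, and the usual plug-in bias of order $s/n$ does not arise.

\medskip
The selection stage starts from $T=\operatorname{supp}(\tilde a)$ and runs $\lceil\ell^2\rceil$ rounds. Each round computes a new $\hat H$ and the coordinatewise median $\hat G$ of $M=2\lceil4\log(np)\rceil+1$ independent copies of $S(U_m^{(1)},\dots,U_m^{(m)})$. It then adds to $T$ the $\bar s$ indices outside $T$ with the largest $|\hat G_j|$, or all of them if fewer remain. For the final $T$, let $\check a$ be the $a$-part of the coordinatewise median of $M$ independent copies of $\tilde\xi+U_m$. Put $\hat\A=\{j:|\check a_j|>\lambda_n\}$, where
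\begin{equation}\label{lambda}
\lambda_n=\ell^{C_0}\sqrt{\frac{\log(np)}n}+\Big\{\frac{n^{4\varsigma}\bar s\log(np)}{n}\Big\}^{(r+\kappa)/2}
\end{equation}
and $C_0$ is a sufficiently large constant depending only on $(K,q,r,\kappa,\varsigma)$.

The estimation stage computes its own pilot, takes $T=\hat\A$, and computes $U_{m+1}$. In the last use of \eqref{iter}, the block is replaced by all remaining observations, which we call the main sample. The estimator $\hat\theta$ is the $\theta$-part of $\tilde\xi+U_{m+1}$, with $\hat a_j=0$ for $j\notin\hat\A$. It is set to zero if any step is undefined. A copy of $U_m$ needs a bounded number of blocks, so the main sample has size $n-O(n/\ell)$.

\subsection{Theoretical results}

Let $\vartheta=(\beta,a_\A)$ and $J_0=J(a_0)$, and define
\[
L^+=\begin{pmatrix}Z-E(Z\mid\Gamma)\\ \eta'(\Gamma)J_0^\top\{X-E(X\mid\Gamma)\}\end{pmatrix}.
\]
Let $L$ be the subvector of $L^+$ corresponding to $\vartheta$, and let $\Sigma^\star=E(LL^\top)$. The distribution may change with $n$, subject to the conditions below.

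\begin{itemize}
\item[(A1)] $\theta_0\in\Theta$, $K^{-1}\le\sigma^2\le K$ and $E|\epsilon|^3\le K$. For each unit vector $w$, the variable $w^\top(Z,X)$ has sub-Gaussian norm at most $K$.
\item[(A2)] $\eta\in\HH(r,K)$. For each unit vector $w$, the function $\mu_w(t)=E\{w^\top(Z,X)\mid\Gamma=t\}$ has a version in $\HH(\kappa,K)$.
\item[(A3)] $\Gamma$ has distribution function $F$ and a density $f_\Gamma$ with $K^{-1}\min(F,1-F)^K\le f_\Gamma\le K$.
\item[(A4)] $\lambda_{\min}\{E(L^+L^{+\top})\}\ge K^{-1}$. For all $\theta\in\Theta$ and $g\in\HH(r,K)$,
\[
E\{\beta^\top Z+g(\alpha^\top X)-f_0\}^2\ge K^{-1}\min(\|\theta-\theta_0\|,1)^K .
\]
\item[(A5a)] $1\le s\le\bar s$ and $\bar s\log(np)\le n^{1-24\varsigma}$.
\item[(A5b)] $\min_{j\in\A}|a_{0j}|\ge2\lambda_n$.
\item[(A6)] $s\le n^{1-1/(r+\kappa)-4\varsigma}$.
\end{itemize}

Condition (A2) concerns the true index only. For jointly Gaussian covariates it places no limit on $\kappa$. Condition (A3) covers the normal density and bounded densities that stay away from zero on an interval support, and it asks for no smoothness of $f_\Gamma$. The second part of (A4) is a weak form of global identifiability, used only for the pilot.

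These conditions and those of \citet{cui} are not nested. Their smoothness assumptions are of second order for the link and for the conditional means multiplied by the density, so $r=\kappa=2$ is the comparable case. They bound the covariates and the smoothness coordinate by coordinate, and they bound the eigenvalues on the active set. We impose these bounds in every direction. They analyze a local minimizer near the truth, and so do not need global identifiability. On the other hand, we allow unbounded covariates and an index density that tends to zero, and we need three error moments instead of eight.

\begin{theorem}\label{thm1}
Under Conditions (A1)--(A5b), the following statements hold.
\begin{itemize}
\item[(i)] $P(\hat\A=\A)\to1$.
\item[(ii)] $\|\hat\vartheta-\vartheta_0\|=O_p(\sqrt{s/n})$.
\item[(iii)] For every deterministic sequence of unit vectors $v\in\R^{q+s}$,
\begin{equation}\label{rep}
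\sqrt n\,v^\top(\hat\vartheta-\vartheta_0)=v^\top\Sigma^{\star-1}\frac1{\sqrt n}\sum_{i=1}^n\epsilon_iL_i
+o_p\Big\{1+\sqrt n\,(n^{4\varsigma}s/n)^{(r+\kappa)/2}\Big\}.
\end{equation}
Under Condition (A6), the remainder is $o_p(1)$.
\end{itemize}
If $\A$ is known and the selection stage is skipped, then (ii) and (iii) hold without (A5b).
\end{theorem}

The theorem applies to every sequence of distributions satisfying the conditions, so it holds uniformly over them. The leading term of \eqref{rep} is the one in Theorem 1 of \citet{cui}. They state the remainder for the whole vector. We state it for each contrast, which is the form needed for tests and confidence intervals.

To illustrate, take $r=\kappa=2$ and $\varsigma$ small. If $p$ is polynomial in $n$ and $\bar s\le n^{3/4-5\varsigma}$, then (A5a) and (A6) hold and the first term of \eqref{lambda} dominates. The signal condition is then within a logarithmic factor of what support recovery requires in linear regression \citep{wainwright}. If the nonzero coefficients have order $s^{-1/2}$ and $\bar s=s$, the same range of $s$ is available with $p=\exp(n^c)$ for any $c<1/16$.

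\begin{remark}
The exponent has a simple origin. The bias of the estimating equations is about $h^{r+\kappa}$, the product of two spline approximation errors. Each further term of \eqref{S} gains a factor of about $\sqrt{s/n}/h$. Both are under control when $\sqrt{s/n}\ll h\ll n^{-1/(2r+2\kappa)}$, and such an $h$ exists in the range \eqref{range}.
\end{remark}

\section{Hypothesis testing}

\subsection{Testing the parametric component}

Consider $H_0:\beta_0=0$ against $H_1:\beta_0\ne0$. Let $\Phi$ be the upper left $q\times q$ block of $\Sigma^{\star-1}$. From the estimation stage, let $\hat\Phi$ be the corresponding block of $\hat H^{-1}$, and let $\hat\sigma^2$ be the average of $(Y-\tilde f)^2$ over the main sample. We use the Wald statistic
\[
T_n=n\hat\beta^\top\hat\Phi^{-1}\hat\beta/\hat\sigma^2 .
\]

\begin{theorem}\label{thm2}
Assume Conditions (A1)--(A6) and $\|\beta_0\|=O(n^{-1/2})$. Then
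\[
\sup_x\Big|P(T_n\le x)-P\big\{\chi^2_q(n\beta_0^\top\Phi^{-1}\beta_0/\sigma^2)\le x\big\}\Big|\to0,
\]
where $\chi_q^2(\cdot)$ denotes a noncentral chi-square variable.
\end{theorem}

The null limit and the local power coincide with those of the $F$-type test of \citet{cui}. The larger range of $s$ therefore costs no asymptotic power.

\subsection{Sharpness of the sparsity condition}

For $p>s$, let $\mathcal P_n$ be the set of distributions from \eqref{model} that satisfy (A1)--(A4), with $X\sim N(0,I_p)$, $\A=\{1,\dots,s\}$ and $\min_{j\in\A}|a_{0j}|\ge1/(3\sqrt s)$. In this class the active set and the law of $X$ are known, and the signals have the largest order compatible with $\|\alpha_0\|=1$.

\begin{theorem}\label{thm3}
Let $K\ge K_0(q,r,\kappa)$ be sufficiently large. Suppose that $s\to\infty$ and $s\le n^{1-24\varsigma}$, and put $\Delta_n=\{s/(n\log^2n)\}^{(r+\kappa)/2}$. Then
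\[
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P_n}P\big(\|\check\beta-\beta_0\|\ge\Delta_n/2\big)\ge\frac12,
\]
where the infimum is over all estimators. For any sequence of tests of $\beta_0=0$ against $\|\beta_0\|=\Delta_n$ within $\mathcal P_n$, the sum of the two maximal error probabilities has lower limit at least one.
\end{theorem}

The usual parametric lower bound $n^{-1/2}$, together with Theorems \ref{thm1} and \ref{thm3}, gives the minimax rate stated in the Introduction. Taking $\varsigma$ small also gives the following consequence.

\begin{corollary}
Consider the distributions satisfying (A1)--(A4), with $K\ge K_0$, $s=\lfloor n^\gamma\rfloor$, $0<\gamma<1$, $s<p\le n^C$ and $\min_{j\in\A}|a_{0j}|\ge1/(3\sqrt s)$. If $\gamma<1-1/(r+\kappa)$, some estimator satisfies \eqref{rep} with remainder $o_p(1)$ uniformly over this class. If $\gamma>1-1/(r+\kappa)$, no estimator of $\beta_0$ is root-$n$ consistent uniformly over it.
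\end{corollary}

\subsection{Practical implementation issues}

The bandwidth in \eqref{tuning} depends on the sparsity and not on the smoothness. Once the pilots are available, the procedure runs in polynomial time. The pilot itself is an exhaustive search, but any sparse estimator in $\Theta\times\HH(r,K)$ with the prediction error of Lemma \ref{pilot} can replace it. The number of blocks grows quickly as $\varsigma$ decreases. The construction is meant to show what is attainable, and we make no claim about its behavior at moderate sample sizes.

\section{Conclusions and discussions}

We have shown that the critical sparsity exponent for oracle inference in the PLSIM is $1-1/(r+\kappa)$. Under second order smoothness it equals $3/4$, so neither $n^{1/6}$ nor $n^{1/2}$ is a limit of the problem itself.

Our bounds do not decide what happens within a factor $n^{o(1)}$ of the critical sparsity. The lower bound concerns $\beta_0$, and individual index coefficients may be easier to estimate under special designs. It would also be useful to have a version of \eqref{iter} that reuses observations.

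\section*{Appendix: Technical Proofs}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $n$ is large, and $c,C>0$ depend only on $(K,q,r,\kappa,\varsigma)$. We write $x\preceq y$ if $x\le C\ell^Cy$. Put
\[
\rho=n^{-\varsigma r_1},\qquad b=n^{\varsigma(\kappa+1)}h^{r+\kappa}+n^{-1}.
\]
The lemmas apply to the selection stage, and to the estimation stage on the event $\hat\A=\A$. In the latter case the reduced model again satisfies (A1)--(A4). By (A5a), $n_*\ge n^{24\varsigma}$, $\delta\le2n^{-8\varsigma}$ and $h\le2n^{-7\varsigma}$. Hence
\begin{equation}\label{small}
\delta/h+\delta^{r_1/3}+h^{r-1}+h^{1/2}+n^{\varsigma(\kappa+1)}h^\kappa\le C\rho,\qquad \rho^m\le n^{-1}.
\end{equation}
Also $b=n^{-\varsigma(r-1)}(n^{2\varsigma}\delta)^{r+\kappa}+n^{-1}$ and $n^{2\varsigma}n_*^{-1/3}\le n_*^{-1/4}$. Since $r+\kappa>2$, it follows that for every fixed $C$,
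\begin{equation}\label{bsmall}
\ell^Cb=o\big\{(n^{4\varsigma}s_*/n_*)^{(r+\kappa)/2}+n_*^{-1/2}\big\}.
\end{equation}

We use three standard facts.

\begin{itemize}
\item[(F1)] The median of $M$ independent copies of $W$ is within $2\sqrt{\Var W}$ of $EW$ with probability at least $1-e^{-M/8}$. This follows from the inequalities of Chebyshev and Hoeffding.

\item[(F2)] Let $V_1,\dots,V_N\in\R^d$ be i.i.d., $d\ge2$, and put $A=N^{-1}\log d\cdot E\max_i\|V_i\|^2$. Then
\[
E\Big\|N^{-1}\sum_iV_iV_i^\top-EV_1V_1^\top\Big\|\le C\big\{A+(A\|EV_1V_1^\top\|)^{1/2}\big\}.
\]
This is the inequality of \citet{rudelson} combined with symmetrization.

\item[(F3)] The B-splines are stable, that is, $c\|x\|^2\le\int(x^\top B)^2\le C\|x\|^2$. The operator $Q$ is linear, local and bounded in the supremum norm, and reproduces polynomials of degree $m+2$ \citep[Chapter 5]{devore}. Let $g\in\HH(t,A)$, $1\le t\le m$, vanish outside the support of $\chi$. By locality, $Qg$ is in the span of $B$. Taylor expansion on each knot interval gives
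\[
\|g-Qg\|_\infty\le CAh^t,\qquad \|(Qg)^{(j)}\|_\infty\le CAh^{1-j}\quad(1\le j\le m+1),
\]
and $\|g'-(Qg)'\|_\infty\le CAh^{t-1}$ if $t>1$.
\end{itemize}

We state three lemmas here and prove them after the theorems.

\begin{lemma}\label{pilot}
With probability tending to one,
\begin{gather*}
\|\tilde f-f_0\|_2+\|\tilde\theta-\theta_0\|+\|(\tilde\eta-\eta)(\Gamma)\|_2\preceq\delta,\qquad
\sup_I|\tilde\eta'-\eta'|+\|\omega-\chi\eta'\|_\infty\preceq\rho,\\
I\subset[-\ell,\ell],\qquad \inf_If_\Gamma\ge K^{-1}\ell^{-K},\qquad P\{\chi(\Gamma)\ne1\}\le C/\ell .
\end{gather*}
The norms and the last probability refer to a new observation.
\end{lemma}

From now on we condition on the pilot and on $I$, and assume these bounds. Let $\zeta_0^\top B(\Gamma)$ be the $L^2$ projection of $(\chi\eta)(\Gamma)$ on the span of $B(\Gamma)$. Put $\xi_0=(\theta_0,\zeta_0)$ and
\[
\Psi(\xi)=E\psi(\xi),\qquad D_0=\big(\chi(\Gamma)Z,\ (\chi\eta')(\Gamma)J_0^\top X,\ B(\Gamma)\big),\qquad H=E(D_0D_0^\top).
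\]
Subscripts $\beta,a,\theta,\zeta$ denote the corresponding parts of a vector.

\begin{lemma}\label{score}
The following bounds hold uniformly over unit vectors $v,u_1,u_2,\dots$
\begin{itemize}
\item[(a)] $\|H\|\le C$, $\|H^{-1}\|\preceq1$ and $v^\top Hv\ge c\|v_\theta\|^2$.
\item[(b)] $\|\tilde\xi-\xi_0\|\preceq\rho h$ and $\|\Psi(\xi_0)\|\preceq b$. The $L^2$ distance from $E(v^\top D_0\mid\Gamma)$ to the span of $B(\Gamma)$ is $\preceq\rho$.
\item[(c)] If $\|\xi-\xi_0\|\le h/\ell^2$ and $0\le j\le m+1$, then
\[
\big\|v^\top\nabla^j\psi(\xi)[u_1,\dots,u_j]\big\|_2\preceq h^{-j},\qquad \big|v^\top\nabla^j\Psi(\xi)[u_1,\dots,u_j]\big|\preceq h^{1-j}.
\]
\item[(d)] $\|\Psi(\tilde\xi)\|\preceq\rho h$, and
\[
\|\nabla\Psi(\tilde\xi)+H\|+\|v^\top\{D(\tilde\xi)-D_0\}\|_2+\|v^\top\{\psi(\tilde\xi)-\chi(\Gamma)\epsilon D_0\}\|_2\preceq\rho .
\]
\end{itemize}
\end{lemma}

For a working set $T$, let $e_T=\|a_{0,T^c}\|$ be the size of the omitted signal. Let $\Delta_T$ minimize $\Delta^\top H\Delta$ among vectors that agree with $\xi_0$ outside $\T$. Write $\mathcal R(T)$ for the minimum and $G_T=H\Delta_T$. The first order condition and Lemma \ref{score}(a) give
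\begin{equation}\label{risk}
(G_T)_\T=0,\qquad ce_T^2\le\mathcal R(T)\le Ce_T^2,\qquad\|\Delta_T\|\preceq e_T .
\end{equation}

\begin{lemma}\label{newton}
Fix $T\supseteq\operatorname{supp}(\tilde a)$ with $|T|\le(\ell^2+2)s_*$. With probability at least $1-\ell^{-3}$, $\|\hat H-H_{\T\T}\|\preceq\rho$. Condition on such an $\hat H$, and write $\bar u_k=EU_k$ and $S_k=S(U_k^{(1)},\dots,U_k^{(m)})$. The averages in \eqref{S} may be taken over $N$ or more observations.
\begin{itemize}
\item[(a)] For $k=m,m+1$, $\|\tilde\xi+\bar u_k-\xi_0\|\preceq e_T+b$. Moreover, $\|ES_m-G_T\|\preceq\rho e_T+b$.
\item[(b)] For $k\le m$ and unit $v$, $\Var(v^\top U_k)+\Var(v^\top S_k)\preceq N^{-1}$, and
\begin{equation}\label{dec}
S_k-ES_k=(\mathbb P-E)\psi(\tilde\xi)+\nabla\Psi(\tilde\xi)(U_k^{(1)}-\bar u_k)+R_k,\qquad\|v^\top R_k\|_2\preceq\rho N^{-1/2}.
\end{equation}
\end{itemize}
\end{lemma}

\bigskip\noindent{\bf Proof of Theorem \ref{thm1}:}

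We show in turn that the working set comes to contain $\A$, that thresholding removes the other indices, and that the final estimator has the stated expansion.

\medskip\emph{Step 1: Screening.}
Each round uses new data, so Lemma \ref{newton} applies conditionally on the earlier rounds. By (F1) and a union bound over rounds and coordinates, with probability tending to one every round satisfies the conclusions of that lemma and
\[
\max_j|\hat G_j-(ES_m)_j|\preceq N^{-1/2},
\]
where $j$ ranges over the coordinates of $a$.

Consider a round with $k=|\A\setminus T|\ge1$. By (A5b), $e_T\ge2\sqrt k\lambda_n$. For any set $V$ of $k$ coordinates of $a$,
\[
\|(\hat G-G_T)_V\|\preceq\sqrt{k/N}+\rho e_T+b .
\]
By \eqref{lambda} and \eqref{bsmall}, the left side is therefore $o(e_T)$ if $C_0$ is large enough. By \eqref{risk},
\[
ce_T^2\le\mathcal R(T)=\Delta_T^\top G_T=a_{0,\A\setminus T}^\top(G_T)_{\A\setminus T},
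\]
so $\|(G_T)_{\A\setminus T}\|\ge ce_T$. Let $V$ consist of the $k$ indices outside $T$ with the largest $|\hat G_j|$. They are added in this round, because $k\le\bar s$. Since $\|\hat G_V\|\ge\|\hat G_{\A\setminus T}\|$, we get $\|(G_T)_V\|\ge ce_T/2$.

Subtracting $(G_T)_V/\|H\|$ from the $V$-coordinates of $\Delta_T$ gives a feasible vector for the new working set $T'$. Thus
\[
\mathcal R(T')\le\mathcal R(T)-\|(G_T)_V\|^2/\|H\|\le(1-c')\mathcal R(T)
\]
for a constant $c'>0$. If the final set $T$ missed an element of $\A$, every round would have contracted in this way. Then $c/n\le c\lambda_n^2\le\mathcal R(T)\le Ce^{-c'\ell^2}$, which is impossible. Hence the final $T$ contains $\A$.

\medskip\emph{Step 2: Sparsity.}
Now $e_T=0$. Lemma \ref{newton} and (F1) give $\|\check a-a_0\|_\infty\preceq N^{-1/2}+b$ with probability tending to one. This error is $o(\lambda_n)$, so (A5b) proves (i).

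\medskip\emph{Step 3: Asymptotic expansion.}
We work in the estimation stage, given $\hat\A=\A$. Then $\theta=\vartheta$, the set $\T$ contains all coordinates, $e_T=0$, and $N^{-1/2}\preceq n^{-1/2}$. Condition on an $\hat H$ as in Lemma \ref{newton}. By Lemma \ref{score}(a) and (d),
\[
\|\hat H^{-1}-H^{-1}\|+\|\mathrm{Id}+\hat H^{-1}\nabla\Psi(\tilde\xi)\|\preceq\rho .
\]
Let $\bar v=(v,0)$, and let $\mathbb P$ be the average over the main sample. Insert \eqref{dec} in \eqref{iter} and apply Lemma \ref{score}(d). This gives
\begin{equation}\label{exp1}
\bar v^\top(U_{m+1}-\bar u_{m+1})=\mathbb P\{\chi(\Gamma)\epsilon\,\bar v^\top H^{-1}D_0\}+R,\qquad\|R\|_2\preceq\rho n^{-1/2}.
\end{equation}

Let $L_B$ be the residual of $D_{0,\theta}$ after $L^2$ projection on the span of $B(\Gamma)$, and put $\Sigma_B=E(L_BL_B^\top)$. By block inversion, the $\theta$-block of $H^{-1}$ is $\Sigma_B^{-1}$, and $\bar v^\top H^{-1}D_0=v^\top\Sigma_B^{-1}L_B$. We have $D_{0,\theta}=\chi(\Gamma)L+E(D_{0,\theta}\mid\Gamma)$, and the first term is orthogonal to all functions of $\Gamma$. Lemma \ref{score}(b) therefore gives $\|v^\top\{L_B-\chi(\Gamma)L\}\|_2\preceq\rho$. In addition,
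\[
\|\{1-\chi(\Gamma)\}v^\top L\|_2\le\|v^\top L\|_4\,P\{\chi(\Gamma)\ne1\}^{1/4}=o(1).
\]
The eigenvalues of $\Sigma^\star$ lie in $[c,C]$. It follows that, uniformly in $v$,
\begin{equation}\label{exp2}
\|\Sigma_B^{-1}-\Sigma^{\star-1}\|=o(1),\qquad\|\chi(\Gamma)v^\top\Sigma_B^{-1}L_B-v^\top\Sigma^{\star-1}L\|_2=o(1).
\end{equation}
Combine \eqref{exp1}, \eqref{exp2} and Lemma \ref{newton}(a), and use the conditional mean and variance of $\epsilon$. We obtain
\[
v^\top(\hat\vartheta-\vartheta_0)=\mathbb P(\epsilon\,v^\top\Sigma^{\star-1}L)+v^\top R'+v^\top R'',\qquad \sup_{\|v\|=1}\|v^\top R'\|_2=o(n^{-1/2}),\quad\|R''\|\preceq b .
\]
The main sample omits $O(n/\ell)$ observations. Replacing $\mathbb P$ by the full average therefore changes the first term by $o_p(n^{-1/2})$. With \eqref{bsmall}, this proves \eqref{rep}. Under (A6), $(n^{4\varsigma}s/n)^{(r+\kappa)/2}\le n^{-1/2}$, so the remainder is $o_p(1)$.

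Finally, sum the second moments over the $q+s$ coordinate vectors. This gives $\|\hat\vartheta-\vartheta_0-R''\|=O_p(\sqrt{s/n})$. By (A5a), $(n^{4\varsigma}s/n)^{(r+\kappa)/2}\le n^{4\varsigma}s/n\le\sqrt{s/n}$, and (ii) follows. Step 3 did not use (A5b), which proves the last assertion. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{thm2}:}

By \eqref{rep}, $\sqrt n(\hat\beta-\beta_0)$ is, up to $o_p(1)$, a normalized sum of centered i.i.d.\ vectors with covariance $\sigma^2\Phi$. Their moments of order $5/2$ are bounded, by (A1) and H\"older's inequality. The eigenvalues of $\Phi$ lie in $[c,C]$. Step 3 above gives $\hat\Phi-\Phi=o_p(1)$. Lemma \ref{pilot} and $E|\epsilon|^3\le K$ give $\hat\sigma^2-\sigma^2=o_p(1)$.

Every subsequence has a further subsequence along which $\Phi$, $\sigma^2$ and $\sqrt n\beta_0$ converge. Along it, Lyapunov's theorem and Slutsky's lemma give the noncentral chi-square limit. That limit is continuous, so the distribution functions converge uniformly. \qed

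\bigskip\noindent{\bf Proof of Theorem \ref{thm3}:}

We take $q=1$. For larger $q$, append independent standard normal coordinates to $Z$ and give them zero coefficients. In this proof $h=\sqrt{s/n}/\ell$, so that $\Delta_n=h^{r+\kappa}$, and constants depend only on $(q,r,\kappa)$.

\medskip\emph{Step 1: Two families of distributions.}
Let $\alpha^*$ have first entry $2^{-1/2}$, the next $s$ entries $(2s)^{-1/2}$, and all other entries zero. Let $\mathcal V$ be the $s$-dimensional space of vectors that are supported on the first $s+1$ coordinates and orthogonal to $\alpha^*$. The prior $\Pi$ for $u$ is the centered normal law on $\mathcal V$ with variance $1/n$ in each direction. For $X\sim N(0,I_p)$ put
\[
\tau=\alpha^{*\top}X,\qquad t_u=\tau+u^\top X,\qquad\varphi_u=t_u/h,\qquad\nu=\|\alpha^*+u\|.
\]
Fix a nonzero, compactly supported $C^\infty$ function $g_0$ that vanishes on $[-2,2]$. Define
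\[
g(t)=g_0(t)+h^r\cos(t/h),\qquad\alpha_0=(\alpha^*+u)/\nu,\qquad\eta(x)=g(\nu x),
\]
so that $\eta(\Gamma)=g(t_u)$.

For $y=\pm1$, let $W_y=\cos\varphi-yh^\kappa/2$, where $\varphi$ has density $(1+yh^\kappa\cos\varphi)/(2\pi)$ on $[0,2\pi)$. Then $EW_y=0$ and $\Var W_y=1/2-h^{2\kappa}/4$ for both values of $y$. Put $\sigma^2=1+h^{2r}\Var W_1$.

For $\iota=\pm1$, let $P_u^\iota$ be the law of model \eqref{model} with $\beta_0=-\iota\Delta_n/2$ and the following $(Z,\epsilon)$. If $|\tau|>1$, then $Z=0$ and $\epsilon\sim N(0,\sigma^2)$. If $|\tau|\le1$, then
\[
P(Z=z\mid X)=\tfrac12(1+\iota zh^\kappa\cos\varphi_u)\quad(z=\pm1),\qquad\epsilon=\epsilon^\circ+h^rW_{-\iota Z}.
\]
Here $\epsilon^\circ\sim N(0,1)$, $W_1$ and $W_{-1}$ are independent of each other and of $(X,Z)$. In both cases $E(\epsilon\mid X,Z)=0$ and $E(\epsilon^2\mid X,Z)=\sigma^2$.

\medskip\emph{Step 2: Verification of the conditions.}
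The set
\[
\mathcal U=\big\{u:\ \tfrac12\sqrt{s/n}\le\|u\|\le2\sqrt{s/n},\ \|u\|_\infty\le1/(4\sqrt s)\big\}
\]
has prior probability tending to one. We show that $P_u^\iota\in\mathcal P_n$ for $u\in\mathcal U$. The signal condition, $\alpha_{01}\ge1/2$, (A1) and (A3) are immediate.

A function whose $j$th derivative is bounded by $Ch^{t-j}$ for $0\le j\le\lceil t\rceil$ belongs to $\HH(t,C')$. Hence $\eta\in\HH(r,C)$. Next, $E(X\mid\Gamma)=\alpha_0\Gamma$ and
\[
E(Z\mid\Gamma)=\iota h^\kappa\cos(t_u/h)\,P(|\tau|\le1\mid t_u).
\]
Given $t_u$, the law of $\tau$ is $N(t_u/\nu^2,\|u\|^2/\nu^2)$. The $j$th derivative of the last factor is thus at most $C_j\|u\|^{-j}\le C_jh^{-j}$. This proves (A2).

We have $|E(Z\mid X)|\le h^\kappa$ and $E\Var(Z\mid X)\ge1/2$. For any number $x$ and square integrable $A(X)$, it follows that
\begin{equation}\label{ident}
E\{xZ+A(X)\}^2\ge x^2/2+EA(X)^2/2-x^2h^{2\kappa}\ge\{x^2+EA(X)^2\}/4 .
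\end{equation}
First take $A=-xE(Z\mid\Gamma)+\eta'(\Gamma)(J_0v)^\top X$. Since $J_0v\perp\alpha_0$ and $\|J_0v\|\ge\|v\|$, we have $EA^2\ge E\eta'(\Gamma)^2\|v\|^2\ge c\|v\|^2$. This proves the first part of (A4). Next take $A=g_1(\alpha^\top X)-\eta(\Gamma)$, with any $g_1$ and any unit $\alpha$ with $\alpha_1>0$. The Hermite expansion gives $\Var E\{\eta(\Gamma)\mid\alpha^\top X\}\le(\alpha^\top\alpha_0)^2\Var\eta(\Gamma)$. Therefore
\[
EA^2\ge\{1-(\alpha^\top\alpha_0)^2\}\Var\eta(\Gamma)=\tfrac14\|\alpha-\alpha_0\|^2\|\alpha+\alpha_0\|^2\Var\eta(\Gamma)\ge c\|a-a_0\|^2 .
\]
With \eqref{ident}, this proves the second part.

\medskip\emph{Step 3: Averaging over the phase.}
Let $\bar P^\iota=\int(P_u^\iota)^{\otimes n}\,d\Pi(u)$. We shall show that the total variation distance between $\bar P^{+}$ and $\bar P^{-}$ tends to zero. With probability tending to one, $\max_i|u^\top X_i|\le1$. At a cost $o(1)$ in total variation, we may therefore delete $g_0(t_u)$ from $Y$ whenever $|\tau|\le1$. For such an observation,
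\[
Y=h^r(\cos\varphi_u-\iota Zh^\kappa/2)+h^rW_{-\iota Z}+\epsilon^\circ .
\]
The law of $(Z,Y)$ given $X$ now depends only on the phase $\varphi=\varphi_u$ modulo $2\pi$. Call it $\Lambda^\iota_\varphi$.

If $\varphi$ is uniform, then $Z$ is a fair sign, and given $Z$ the term in parentheses has the law of $W_{\iota Z}$. Hence $Y$ is independent of $Z$ and is distributed as $h^r(W_1+W_{-1})+\epsilon^\circ$. The average $\Lambda=(2\pi)^{-1}\int_0^{2\pi}\Lambda_\varphi^\iota\,d\varphi$ therefore \emph{does not depend on $\iota$}.

Under $\Lambda_\varphi^\iota$ and under $\Lambda$, the law of $Y$ given $Z$ is a mixture of laws $N(x,1)$ with $|x|\le4h^r$. By joint convexity of the $\chi^2$ divergence,
\[
1+\chi^2(\Lambda^\iota_\varphi\,\|\,\Lambda)\le(1+h^{2\kappa})\exp(64h^{2r})\le1+Ch^2 .
\]
Consequently the function
\[
k(\varphi,\varphi')=\int\Big(\frac{d\Lambda^\iota_\varphi}{d\Lambda}-1\Big)\Big(\frac{d\Lambda^\iota_{\varphi'}}{d\Lambda}-1\Big)d\Lambda
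\]
satisfies
\begin{equation}\label{kernel}
|k|\le Ch^2,\qquad\int_0^{2\pi}k(\varphi,\varphi')\,d\varphi=0 .
\end{equation}

\medskip\emph{Step 4: The data do not reveal the phase.}
Let $\mathcal D$ consist of all the $\tau_i$ and of the complete observations with $|\tau_i|>1$. The joint law of $(u,\mathcal D)$ does not depend on $\iota$. Since $g$ is $C$-Lipschitz, the Kullback--Leibler divergence of the law of $\mathcal D$ at $u$ from its law at $u=0$ is at most $Cn\|u\|^2$. The mutual information of $u$ and $\mathcal D$ is therefore at most $Cs$.

Let $w$ be the density of the posterior given $\mathcal D$ with respect to $\Pi$. Under the joint law, $E\log w\le Cs$ and $E(\log w)^-\le1$. By Markov's inequality, the posterior mass of $\{w>\exp(s\sqrt{\log\ell})\}$ tends to zero in probability. Let $\Pi'$ be the posterior conditioned on the complement of this set. With probability tending to one, $\Pi'$ is within $o(1)$ of the posterior in total variation, and
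\begin{equation}\label{post}
d\Pi'/d\Pi\le2\exp(s\sqrt{\log\ell}).
\end{equation}

Fix such a $\mathcal D$. The remaining data are the observations with $|\tau_i|\le1$. We compare their law, mixed over $u\sim\Pi'$, with a reference law. Under the reference law these observations are independent, $X_i$ has its normal law given $\tau_i$, and $(Z_i,Y_i)\sim\Lambda$ independently of $X_i$. One plus the $\chi^2$ divergence equals
\begin{equation}\label{second}
\iint\prod_{i:|\tau_i|\le1}\big[1+E\{k(\varphi_u,\varphi_{u'})\mid\tau=\tau_i\}\big]\,d\Pi'(u)\,d\Pi'(u').
\end{equation}
Let $d(u,u')$ be the distance from $u$ to the line spanned by $u'$. Given $\tau$ and $u'^\top X$, the phase $\varphi_u$ is normal with variance $d(u,u')^2/h^2$.

Suppose that this variance is at least $4\ell$. By the Fourier series of the wrapped normal law, the density of $\varphi_u$ modulo $2\pi$ is uniform up to a relative error $2\sum_{j\ge1}e^{-2j^2\ell}\le3n^{-2}$. By \eqref{kernel}, the product in \eqref{second} is then at most $(1+n^{-2})^n=1+o(1)$.

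For all other pairs, the product is at most $\exp(Cnh^2)\le e^s$. Under $\Pi\otimes\Pi$, the variable $nd(u,u')^2$ has the $\chi^2_{s-1}$ law. By Chernoff's bound, these pairs have prior probability
\[
P(\chi^2_{s-1}<4s/\ell)\le(8e/\ell)^{(s-1)/2}.
\]
By \eqref{post}, their contribution to \eqref{second} is at most
\[
4\exp(2s\sqrt{\log\ell}+s)\,(8e/\ell)^{(s-1)/2}\to0 .
\]
Thus the divergence tends to zero. Neither the reference law nor the law of $\mathcal D$ depends on $\iota$, so $\|\bar P^+-\bar P^-\|_{\rm TV}\to0$.

The two values of $\beta_0$ differ by $\Delta_n$, and $\Pi(\mathcal U)\to1$. The estimation bound follows by the usual reduction to testing. Replacing $Y$ by $Y+\Delta_nZ/2$ changes the two values to $0$ and $\Delta_n$ and preserves all the conditions. This proves the testing bound. \qed

\bigskip\noindent{\bf Proof of Lemma \ref{pilot}:}

Members of $\HH(r,K)$ are $K$-Lipschitz, so the net of links has log cardinality at most $C\ell/\delta$. The net of parameters has log cardinality at most $C\bar s\log(np)$ in the selection stage and $Cs\ell$ in the estimation stage. Since $\delta^3\ge1/n$, we get $\log(n|\F|)\preceq n\delta^2$. By (A1), some $f^*\in\F$ has $\|f^*-f_0\|_2\le C\delta$, and all members of $\F$ have bounded sub-Gaussian norm.

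The variable
\[
(Y-f)^2-(Y-f^*)^2=(f-f^*)(f+f^*-2f_0-2\epsilon)
\]
has mean $\|f-f_0\|_2^2-\|f^*-f_0\|_2^2$. Truncating $f+f^*-2f_0$ at $\ell$ shows that its standard deviation is $\preceq\|f-f^*\|_2+1/n$. By (F1), with probability at least $1-1/n$,
\[
\big|\Med(f,f^*)-\|f-f_0\|_2^2\big|\preceq\delta(\|f-f_0\|_2+\delta)\qquad\text{for all }f\in\F .
\]
Since $\Med$ is antisymmetric, this implies $\max_f\Med(f^*,f)\preceq\delta^2$. The definition of $\tilde f$ gives $\Med(\tilde f,f^*)\preceq\delta^2$. The display with $f=\tilde f$ then yields $\|\tilde f-f_0\|_2\preceq\delta$.

Put $g=\tilde\eta-\eta$ and $\Delta=\tilde\theta-\theta_0$. By (A4), $\|\Delta\|\le n^{-c}$. Also
\begin{equation}\label{gbound}
\|g(\Gamma)\|_2\le\|\tilde f-f_0\|_2+C\|\Delta\|.
\end{equation}
Let $I_0=[F^{-1}(1/\ell),F^{-1}(1-1/\ell)]$. By (A1) and (A3), it lies in $[-\ell,\ell]$, has length at least $1/(2K)$, and $f_\Gamma\ge K^{-1}\ell^{-K}$ on it. Put $A=\sup_{I_0}|g|$. Since $g$ is Lipschitz,
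\[
cA^2\min(A,1)\le\int_{I_0}g^2\preceq\|g(\Gamma)\|_2^2 .
\]
Difference quotients with a small step $x$ give $\sup_{I_0}|g'|\le2A/x+Cx^{r_1}$. Taking $x=A^{1/2}$, we obtain
\begin{equation}\label{interp}
\sup_{I_0}|g'|\preceq\|g(\Gamma)\|_2^{r_1/3}.
\end{equation}
Since $|g'|\le2K$ everywhere, it follows that $\|g'(\Gamma)\|_4=o(1)$.

Expand $\tilde\eta$ at $\Gamma$ and $\alpha(\cdot)$ at $a_0$. This gives
\[
\tilde f-f_0=\big\{\Delta_\beta^\top Z+\eta'(\Gamma)(J_0\Delta_a)^\top X+g(\Gamma)\big\}+R,
\]
where $\|R\|_2\le C\|g'(\Gamma)\|_4\|\Delta\|+C\|\Delta\|^{1+r_1}=o(\|\Delta\|)$. Centering the term in braces given $\Gamma$ turns it into $\Delta^\top L^+$. Its norm is therefore at least $K^{-1/2}\|\Delta\|$, and so $\|\Delta\|\preceq\delta$. Now \eqref{gbound}, \eqref{interp} and \eqref{small} give $\|g(\Gamma)\|_2\preceq\delta$ and $\sup_{I_0}|g'|\preceq\rho$.

By (A1) and $f_\Gamma\le K$, the distribution function of $\tilde\alpha^\top X$ is uniformly within $\preceq\delta$ of $F$. Its empirical version adds an error $O_p(N^{-1/2})$. Hence $F(t_-)$ and $1-F(t_+)$ both equal $\{2+o_p(1)\}/\ell$. This gives $I\subset I_0$ and $P\{\chi(\Gamma)\ne1\}\le C/\ell$. Finally, $\|\omega-\chi\tilde\eta'\|_\infty\le Cn^{-\varsigma r_1}=C\rho$. \qed

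\bigskip\noindent{\bf Proof of Lemma \ref{score}:}

By (F3) and the density bounds on $I$,
\begin{equation}\label{gram}
\|x\|\preceq\|x^\top B(\Gamma)\|_2\le C\|x\| .
\end{equation}

\emph{Part (a).}
The bound $\|H\|\le C$ follows from (A1) and \eqref{gram}. By (A4) and the Cauchy--Schwarz inequality,
\[
v^\top Hv\ge E\Var(v^\top D_0\mid\Gamma)=E\{\chi(\Gamma)v_\theta^\top L^+\}^2\ge(K^{-1}-C\ell^{-1/2})\|v_\theta\|^2 .
\]
Also $\|v_\zeta\|\preceq\|v_\zeta^\top B(\Gamma)\|_2\le\|v^\top D_0\|_2+C\|v_\theta\|\le C(v^\top Hv)^{1/2}$. Together these bound $\|H^{-1}\|$.

\emph{Part (b).}
The functions $\chi\eta$ and $\chi\tilde\eta$ lie in $\HH(r,A)$ with $A\preceq1$. Define $\zeta^*$ by $\zeta^{*\top}B=Q(\chi\eta)$, and put $R_0=\chi\eta-\zeta_0^\top B$. By (F3), \eqref{gram} and Lemma \ref{pilot},
\[
\|R_0(\Gamma)\|_2\preceq h^r,\qquad\|\zeta^*-\zeta_0\|\preceq h^r,\qquad\|\tilde\zeta-\zeta^*\|\preceq\delta+h^r .
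\]
With \eqref{small}, this gives $\|\tilde\xi-\xi_0\|\preceq\rho h$.

Extend the notation $\mu_w$ to all vectors $w$ by scaling, and put $\pi_v=\chi\mu_{(v_\beta,0)}+\omega\mu_{(0,\tilde Jv_a)}$. We have $\|\omega^{(j)}\|_\infty\preceq n^{\varsigma j}$. By (A2) and the product rule, $\pi_v\in\HH(\kappa,A)$ with $A\preceq n^{\varsigma(\kappa+1)}$. Thus
\[
\|\pi_v-Q\pi_v\|_\infty\preceq n^{\varsigma(\kappa+1)}h^\kappa .
\]
Now $\psi(\xi_0)=D(\xi_0)\{\chi(\Gamma)\epsilon+R_0(\Gamma)\}$, and $R_0(\Gamma)$ is orthogonal to $B(\Gamma)$. Conditioning on $\Gamma$, we find
\[
|v^\top\Psi(\xi_0)|=\big|E\{(\pi_v-Q\pi_v)(\Gamma)R_0(\Gamma)\}\big|\preceq n^{\varsigma(\kappa+1)}h^{r+\kappa}\le b .
\]
By Lemma \ref{pilot}, $E(v^\top D_0\mid\Gamma)$ is within $\preceq\rho$ of $\pi_v(\Gamma)+v_\zeta^\top B(\Gamma)$ in $L^2$. With \eqref{small}, this proves the last claim of (b).

\emph{Part (c).}
For a coefficient vector $x$ define the envelope
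\[
V_x=\max_{0\le j\le m+1}\ \sup_{|t-\Gamma|\le h}h^j|x^\top B^{(j)}(t)| .
\]
Only a bounded number of B-splines meet an interval of length $2h$, and $f_\Gamma\le K$. Hence
\begin{equation}\label{env}
\|V_x\|_2\le C\|x\|,\qquad V_x\le Ch^{-1/2}\|x\| .
\end{equation}
With $t=\alpha(a)^\top X$, write
\[
\psi(\xi)=D(\xi)\{\chi(t)\epsilon+\bar e(\xi)\},\qquad\bar e(\xi)=\chi(t)(f_0-\beta^\top Z)-\zeta^\top B(t).
\]
Near $a_0$, the derivatives of $\alpha(\cdot)$ up to order $m+1$ have bounded operator norms. The derivatives of $t$ along the $u_i$ are thus linear forms in $X$ with coefficient vectors of bounded norm.

Fix $\xi$, $v$ and the $u_i$. A bounded number of linear forms $w^\top(Z,X)$ enter the calculation. They are $\Gamma$, $t-\Gamma$, $(\beta-\beta_0)^\top Z$, $v_\beta^\top Z$, $(\tilde Jv_a)^\top X$, the $u_{i,\beta}^\top Z$, and the derivatives of $t$. Let $\mathcal E$ be the event that each is at most $\ell\|w\|$ in absolute value. Then $P(\mathcal E^c)\le Ce^{-c\ell^2}$. Every integrand below is bounded by $n^C(1+\epsilon^2)$ times a polynomial in these forms. The contribution of $\mathcal E^c$ is therefore smaller than any power of $1/n$.

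On $\mathcal E$ we have $|t-\Gamma|\le h$. Let $\partial^i$ denote a derivative along $i$ of the given directions, and put
\[
W=1+h^{-1}V_{\zeta-\zeta^*}+\sum_lV_{u_{l,\zeta}} .
\]
Since $\|\zeta-\zeta^*\|\le h$, \eqref{env} gives $\|W\|_2\le C$ and $W\le Ch^{-1/2}$. We claim that on $\mathcal E$,
\begin{equation}\label{ptw}
|\partial^i\{v^\top D(\xi)\}|\preceq h^{-i}(1+V_{v_\zeta}),\qquad|\partial^i\chi(t)|\preceq1,\qquad|\partial^i\bar e(\xi)|\preceq h^{1-i}W .
\end{equation}
The first two bounds follow from the chain rule and $n^\varsigma\le1/h$. For the third bound with $i=0$, use
\[
\bar e=\chi(t)\{\eta(\Gamma)-\eta(t)+(\beta_0-\beta)^\top Z\}+(\chi\eta-\zeta^{*\top}B)(t)-(\zeta-\zeta^*)^\top B(t).
\]
For $i\ge1$, the derivatives of $\chi(t)(f_0-\beta^\top Z)$ are $\preceq1$. Those of $\zeta^{*\top}B(t)$ are $\preceq h^{1-i}$, by (F3). Those of $(\zeta-\zeta^*)^\top B(t)$ are $\preceq h^{-i}V_{\zeta-\zeta^*}+h^{1-i}\sum_lV_{u_{l,\zeta}}$. This proves \eqref{ptw}.

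By Leibniz's rule, $|\partial^j(v^\top\psi)|\preceq h^{-j}(1+V_{v_\zeta})(|\epsilon|+hW)$ on $\mathcal E$. Since $hW\le C$, the first bound of (c) follows. Differentiation under the expectation is justified by (A1) and dominated convergence. The terms containing $\epsilon$ have mean zero. The other terms contribute $\preceq h^{1-j}E\{(1+V_{v_\zeta})W\}\le Ch^{1-j}$, which is the second bound.

\emph{Part (d).}
Take $\xi=\tilde\xi$, which is allowed by (b). On $\mathcal E$ we now have $|t-\Gamma|\preceq\delta$, and hence
\[
|x^\top\{B(t)-B(\Gamma)\}|\preceq(\delta/h)V_x,\qquad|\chi(t)-\chi(\Gamma)|\preceq\delta .
\]
By Lemma \ref{pilot}, both $\omega(t)$ and $(\chi\tilde\eta')(t)$ are within $\preceq\rho$ of $(\chi\eta')(\Gamma)$, and $\|\tilde J-J_0\|\preceq\delta$. These bounds give $\|v^\top\{D(\tilde\xi)-D_0\}\|_2\preceq\rho$.

Next, $\bar e(\tilde\xi)=\chi(t)(f_0-\tilde f)+\{\chi\tilde\eta-Q(\chi\tilde\eta)\}(t)$, so $\|\bar e(\tilde\xi)\|_2\preceq\delta+h^r\preceq\rho h$. This bounds $\Psi(\tilde\xi)$. For a unit direction $u$,
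\[
\partial_u\bar e(\tilde\xi)=-\chi(t)u_\beta^\top Z-u_\zeta^\top B(t)+\{\chi'(t)(f_0-\tilde\beta^\top Z)-\tilde\zeta^\top B'(t)\}(\tilde Ju_a)^\top X .
\]
By (F3), the term in braces differs from $\chi'(t)(f_0-\tilde f)-(\chi\tilde\eta')(t)$ by $\preceq h^{r-1}$. Thus $\|\partial_u\bar e(\tilde\xi)+u^\top D_0\|_2\preceq\rho$. In the identity
\[
v^\top\nabla\Psi(\tilde\xi)u=E\{\partial_u(v^\top D)\,\bar e\}+E\{v^\top D\,\partial_u\bar e\},
\]
the first term is $\preceq h^{-1}\rho h=\rho$ in absolute value. The second is within $\preceq\rho$ of $-v^\top Hu$.

Finally, \eqref{ptw} gives $|\bar e(\tilde\xi)|\preceq h^{1/2}$ on $\mathcal E$, so $\|v^\top D(\tilde\xi)\bar e(\tilde\xi)\|_2\preceq\rho$. The bounds above also give $\|\epsilon\,v^\top\{\chi(t)D(\tilde\xi)-\chi(\Gamma)D_0\}\|_2\preceq\rho$. Adding them proves the last claim. \qed

\bigskip\noindent{\bf Proof of Lemma \ref{newton}:}

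Both $|\T|$ and $E\max_{i\le N}\|D_i(\tilde\xi)_\T\|^2$ are $\preceq s_*+1/h$. Since $1/h\le n_*^{1/3}$, we have $(s_*+1/h)/N\preceq\delta^2$. Thus (F2) gives $E\|\hat H-E\hat H\|\preceq\delta$. Lemma \ref{score}(d) gives $\|E\hat H-H_{\T\T}\|\preceq\rho$. Markov's inequality proves the first claim, and then $\|\hat H^-\|\preceq1$.

\emph{Part (a).}
Let $\Psi_m(u)=\sum_{j=0}^m\nabla^j\Psi(\tilde\xi)[u,\dots,u]/j!$. Independence and multilinearity give the exact identities
\begin{equation}\label{mean}
ES_k=\Psi_m(\bar u_k),\qquad\bar u_{k+1}=\bar u_k+\hat H^-\Psi_m(\bar u_k).
\end{equation}
If $\|u\|\preceq\rho h$, then Lemma \ref{score}(c) and (d) give $\|\nabla\Psi_m(u)+H\|\preceq\rho$. For two such vectors,
\begin{equation}\label{lin}
\|\Psi_m(u')-\Psi_m(u)+H(u'-u)\|\preceq\rho\|u'-u\| .
\end{equation}
We claim that $\|\bar u_k\|\preceq\rho h$ and $\|\Psi_m(\bar u_k)_\T\|\preceq\rho^{k+1}h$ for $k\le m+1$. For $k=0$ this is Lemma \ref{score}(d). If it holds for $k$, then \eqref{mean} gives $\|\bar u_{k+1}\|\preceq\rho h$. By \eqref{lin} and $\|\hat H-H_{\T\T}\|\preceq\rho$,
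\[
\|\Psi_m(\bar u_{k+1})_\T\|\preceq\rho\,\|\Psi_m(\bar u_k)_\T\| .
\]
The number of steps is bounded, so the logarithmic factors remain of bounded degree. This proves the claim. By \eqref{small}, $\|\Psi_m(\bar u_k)_\T\|\le1/n$ for $k=m,m+1$.

Let $u_0=\xi_0-\tilde\xi$. Taylor's theorem and Lemma \ref{score}(b) and (c) give
\[
\|\Psi_m(u_0)\|\preceq\|\Psi(\xi_0)\|+h^{-m}(\rho h)^{m+1}\preceq b .
\]
Fix $k\in\{m,m+1\}$ and put $\Delta=u_0-\bar u_k$. By \eqref{lin},
\begin{equation}\label{almost}
\|\Psi_m(\bar u_k)-H\Delta\|\preceq\rho\|\Delta\|+b .
\end{equation}
The vector $\Delta-\Delta_T$ is supported on $\T$, and $(H\Delta_T)_\T=0$. Restrict \eqref{almost} to $\T$ and invert $H_{\T\T}$. This gives $\|\Delta-\Delta_T\|\preceq\rho\|\Delta\|+b$. Since $\ell^C\rho\to0$, \eqref{risk} yields $\|\Delta\|\preceq e_T+b$, and hence $\|\Delta-\Delta_T\|\preceq\rho e_T+b$. Substituting these bounds in \eqref{almost} proves (a).

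\emph{Part (b).}
We use induction on $k$, starting from $U_0=0$. Suppose that $\Var(v^\top U_k)\preceq1/N$ for all unit $v$. Since $U_k$ is supported on $\T$,
\[
E\|U_k\|^2\preceq(\rho h)^2+|\T|/N\preceq(\rho h)^2 .
\]
The remainder $R_k$ in \eqref{dec} contains two kinds of terms. The first kind is
\[
(\mathbb P-E)\nabla^j\psi(\tilde\xi)[U_k^{(1)},\dots,U_k^{(j)}]/j!,\qquad j\ge1,
\]
where $E$ acts on the observation only. Condition on the copies, apply Lemma \ref{score}(c), and then use their independence. In direction $v$, the second moment of such a term is $\preceq N^{-1}h^{-2j}(\rho h)^{2j}\le\rho^2/N$.

The second kind is $\{\nabla^j\Psi(\tilde\xi)[U_k^{(1)},\dots,U_k^{(j)}]-\nabla^j\Psi(\tilde\xi)[\bar u_k,\dots,\bar u_k]\}/j!$ with $j\ge2$. The difference in braces equals
\[
\sum_{i=1}^j\nabla^j\Psi(\tilde\xi)\big[U_k^{(1)},\dots,U_k^{(i-1)},\,U_k^{(i)}-\bar u_k,\,\bar u_k,\dots,\bar u_k\big].
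\]
Given the first $i-1$ copies, the $i$th summand in direction $v$ is a linear form in $U_k^{(i)}-\bar u_k$. By the induction hypothesis and Lemma \ref{score}(c), its second moment is $\preceq N^{-1}h^{2-2j}(\rho h)^{2j-2}\le\rho^2/N$. This proves \eqref{dec}.

The two leading terms of \eqref{dec} have variance $\preceq1/N$ in every unit direction. The same therefore holds for $S_k$ and, by \eqref{iter}, for $U_{k+1}$. This completes the induction. \qed

\end{document}
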